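\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Xn}{\mathbf{X}_n}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A short proof of Kullback--Leibler consistency\\ for P\'olya Tree posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Corr\^ea, Stern and Stern on
Kullback--Leibler consistency and contraction rates of P\'olya Tree posteriors.
Both the limit and the rate are read off from one finite-sample inequality. The
argument needs no pointwise control of the random density, and it relaxes the
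condition $\sum_l l/a_l<\infty$ on the prior to $\sum_l 1/a_l<\infty$.
\end{abstract}

\section{Introduction}

A P\'olya Tree \citep{ferguson,lavine92} builds a random probability measure by
repeatedly halving the sample space and sharing the mass of each cell between
its halves according to a Beta variable. If the Beta parameter $a_l$ grows fast
enough with the level $l$, the measure has a density $\theta$, and one obtains a
conjugate prior $\Pi_0$ for density estimation.

Let $\Xn=(X_1,\dots,X_n)$ be an i.i.d.\ sample from a density $f_0$, and let
$\Pi_n$ be the posterior. It is \textbf{strongly consistent} for a discrepancy
$d$ if $\Pi_n(d(f_0,\theta)>\delta)\to0$ almost surely for each $\delta>0$. It
has \textbf{contraction rate} $\delta_n$ if
$\Pi_n(d(f_0,\theta)>M_n\delta_n)\to0$ in probability whenever $M_n\to\infty$.
For the Kullback--Leibler divergence $K(f,g)=\int f\log(f/g)$, both properties
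are controlled by the posterior expectation
\[
K_n=\E[K(f_0,\theta)\mid\Xn].
\]
The main result of \citet{css} describes its behavior. Informally, it reads as
follows.

\medskip\noindent\textbf{Theorem 1.} \textit{If $K(f_0,\theta)$ is finite with
positive prior probability, then $K_n\to0$ almost surely and in $L_1$. If $f_0$
is a positive $\alpha$-H\"older density on $[0,1]$ and $a_l=2^{2\alpha l}$, the
mean of $K_n$ is $O(n^{-2\alpha/(1+2\alpha)})$.}
\medskip

Their proof is the only earlier one that we know. It first bounds $\theta$ away
from $0$ and $\infty$, using high moments of Beta variables, in order to expand
$K(f_0,\theta)$ as a series over the nodes of the tree. It then shows that $K_n$
is a supermartingale. Finally it studies the mean of each term three times, to
find its limit, a dominating series, and a quantitative bound in the H\"older
case.

We keep two of their ideas, the series and the supermartingale. The first stage
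disappears, because the series can be arranged to have nonnegative terms. The
last stage becomes a single estimate: \emph{replace every cell count by its
mean, then use convexity}. This bounds the mean of $K_n$ by a bias term plus a
variance term, for every $f_0$ and every $n$ (Theorem~\ref{thm:risk}).

Section~\ref{sec:def} fixes notation and assumptions. Section~\ref{sec:main}
states the results, relates them to earlier work and outlines the argument.
Complete proofs are in the appendices.

\section{Basic definitions}\label{sec:def}

\subsection{P\'olya Trees}

We work with the following objects.
\begin{itemize}
\item $E$ is the set of finite binary words, including the empty word
$\emptyset$, and $|\eps|$ is the length of $\eps\in E$.
\item $\mathcal X$ is a compact subset of a Euclidean space of any dimension,
with Lebesgue measure $\lambda$ normalized so that $\lambda(\mathcal X)=1$.
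\item $(B_\eps)_{\eps\in E}$ are cells that generate the Borel $\sigma$-algebra,
such that $B_\emptyset=\mathcal X$ and $B_\eps$ is the disjoint union of
$B_{\eps0}$ and $B_{\eps1}$.
\item $N_\eps$ is the number of $i\le n$ with $X_i\in B_\eps$.
\end{itemize}
Fix positive numbers $a_1,a_2,\dots$. Under the \textbf{P\'olya Tree} prior
$\Pi_0$, the variables $Y_{\eps0}$, $\eps\in E$, are independent, with
$Y_{\eps0}\sim\mathrm{Beta}(a_l,a_l)$ for $l=|\eps|+1$. The cells $B_{\eps0}$
and $B_{\eps1}$ receive the fractions $Y_{\eps0}$ and $Y_{\eps1}=1-Y_{\eps0}$ of
the mass of $B_\eps$.

\begin{assumption}[Hyperparameters]\label{ass:prior}
$\lambda(B_\eps)=2^{-|\eps|}$ for all $\eps$, and $\sum_{l\ge1}1/a_l<\infty$.
\end{assumption}

We take from the literature only the two classical facts that set up the model
\citep{kraft,ferguson,lavine92}. Under Assumption~\ref{ass:prior}, the random
measure almost surely has a density $\theta$ with respect to $\lambda$. Under
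the posterior, the $Y_{\eps0}$ are again independent, and
\begin{equation}\label{eq:conj}
Y_{\eps0}\mid\Xn\sim\mathrm{Beta}(a_l+N_{\eps0},\,a_l+N_{\eps1}),
\qquad l=|\eps|+1.
\end{equation}

\subsection{Regularity conditions on $f_0$}

We write $\E_0$ for expectation over the sample drawn from $f_0$. The two
conditions on $f_0$ are those of \citet{css}. The second is used only for the
rate.

\begin{assumption}[Support]\label{ass:supp}
$\Pi_0(K(f_0,\theta)\le M)>0$ for some $M<\infty$.
\end{assumption}

\begin{assumption}[H\"older class]\label{ass:holder}
$\mathcal X=[0,1]$, the cells are the dyadic intervals, and there are $m,L>0$
and $\alpha\in(0,1]$ such that $f_0\ge m$ and
$|f_0(x)-f_0(y)|\le L|x-y|^\alpha$ for all $x,y$.
\end{assumption}

Nothing is lost by omitting $\alpha=0$, since $a_l=2^{2\alpha l}$ would then
violate Assumption~\ref{ass:prior}.

Let $p_\eps=\int_{B_\eps}f_0\,d\lambda$. The loss incurred by splitting the mass
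of $B_\eps$ in proportions $y$ and $1-y$ is
\[
k_\eps(y)=p_{\eps0}\log\frac{p_{\eps0}}{p_\eps\,y}
         +p_{\eps1}\log\frac{p_{\eps1}}{p_\eps\,(1-y)},\qquad 0\le y\le1,
\]
where a term with $p_{\eps i}=0$ is read as $0$. Thus $k_\eps\equiv0$ if
$p_\eps=0$. Otherwise $k_\eps$ is $p_\eps$ times a divergence between Bernoulli
laws, so it is \emph{nonnegative, convex, and zero at $p_{\eps0}/p_\eps$}. We
denote the loss of an even split by
\[
D_\eps=k_\eps(1/2).
\]

\section{Main results}\label{sec:main}

\begin{theorem}[Posterior consistency]\label{thm:main}
Under Assumptions~\ref{ass:prior} and~\ref{ass:supp}, $K_n\to0$ almost surely
and in $L_1$. Under Assumption~\ref{ass:holder} with $a_l=2^{2\alpha l}$, for
every $n\ge1$,
\[
\E_0K_n\le\Big(3+\frac{L^2}{4m^2}\Big)\Big(2+\frac1{1-4^{-\alpha}}\Big)\,
n^{-\frac{2\alpha}{1+2\alpha}}.
\]
\end{theorem}

Consistency of P\'olya Trees in the weak topology follows from the theorem of
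\citet{schwartz} and the support result of \citet{lavine94}. Hellinger
consistency was proved by \citet{bsw} for $a_l=8^l$ and by \citet{walker} for
$a_l=l^{3+\delta}$. \citet{castillo} obtained contraction rates in the supremum
norm. Theorem~\ref{thm:main} is Theorem~1 of \citet{css}, where it is stated
under the stronger condition $\sum_l l/a_l<\infty$ and without an explicit
constant. Assumption~\ref{ass:prior} also admits $a_l=l^{1+\delta}$ for every
$\delta>0$, and in particular the customary choice $a_l=l^2$ of
\citet{lavine92}.

The consequences drawn by \citet{css} carry over. They follow from Markov's
inequality, from the convexity of $K(f_0,\cdot)$, and from the fact that $K$
dominates the squared Hellinger and total variation distances $d_H^2$ and
$d_{TV}^2$.

\begin{corollary}
Let $d\in\{K,d_H^2,d_{TV}^2\}$. Under Assumptions~\ref{ass:prior}
and~\ref{ass:supp}, the posterior is strongly consistent for $d$, and
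$d(f_0,\E[\theta\mid\Xn])\to0$ almost surely and in $L_1$. Under
Assumption~\ref{ass:holder} with $a_l=2^{2\alpha l}$, the posterior has
contraction rate $n^{-2\alpha/(1+2\alpha)}$ for $d$.
\end{corollary}

Both parts of Theorem~\ref{thm:main} come from the next inequality, which
imposes no condition on $f_0$.

\begin{theorem}[Risk bound]\label{thm:risk}
Under Assumption~\ref{ass:prior}, for every density $f_0$ and every $n\ge1$,
\begin{equation}\label{eq:risk}
\E_0K_n\le\sum_{l\ge1}\ \sum_{|\eps|=l-1}\frac{2a_l}{2a_l+np_\eps}\,D_\eps
\;+\;c\,R_n,
\qquad R_n=\sum_{l\ge1}\min\Big\{\frac1{a_l},\frac{2^l}{n}\Big\},
\end{equation}
where $c=2+\max_l(1/a_l)$.
\end{theorem}

\subsection{Series representation}

The divergence is the sum of the losses at the nodes. This is a deterministic
fact, the chain rule for relative entropy along refining partitions.

\begin{lemma}\label{lem:chain}
Let $G$ be a probability measure with density $g$ that gives positive mass to
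every cell. Then, with both sides possibly infinite,
\[
K(f_0,g)=\sum_{\eps\in E}k_\eps\big(G(B_{\eps0})/G(B_\eps)\big).
\]
In particular, under Assumption~\ref{ass:prior},
$K(f_0,\theta)=\sum_\eps k_\eps(Y_{\eps0})$ almost surely, and
$\int f_0\log f_0=\sum_\eps D_\eps$.
\end{lemma}

The convergence behind Lemma~\ref{lem:chain} is classical
\citep[see][]{vaneh}, and we include its short proof. For P\'olya Trees, the
series is the representation in Theorem~3 of \citet{css}. A truncated version
appears in \citet{watson}.

The symmetry of the prior turns the support condition into finite entropy.

\begin{lemma}\label{lem:entropy}
Under Assumptions~\ref{ass:prior} and~\ref{ass:supp}, $\sum_\eps D_\eps<\infty$.
\end{lemma}

These two lemmas take over the role of Lemma~1 of \citet{css}, which asserts
that $\theta$ is almost surely bounded away from $0$ and $\infty$ when
$\sum_l l/a_l<\infty$. That assertion fails for some such sequences, so a proof
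covering all of them has to avoid it. The following example shows this, and is
not used elsewhere.

\begin{example}
Let $a_l=(l+1)^2\log^2(l+1)$, so that $\sum_l l/a_l<\infty$. Descend the tree by
always moving to the child with more mass. The average of $\theta$ over the cell
reached at level $j$ is $\prod_{l\le j}(1+V_l)$, where the $V_l\in[0,1]$ are
independent and distributed as $|2Y-1|$ with $Y\sim\mathrm{Beta}(a_l,a_l)$. We
have $\E V_l^2=1/(2a_l+1)$ and $\E V_l^4\le3(\E V_l^2)^2$, so H\"older's
inequality gives $\E V_l\ge(6a_l+3)^{-1/2}$. Hence $\sum_l\E V_l=\infty$, and
$\sum_lV_l=\infty$ almost surely by the three-series theorem. Thus $\theta$ is
almost surely not essentially bounded.
\end{example}

\subsection{Consistency of P\'olya Trees}

The posterior mean of $k_\eps(Y_{\eps0})$ depends on the data through three
terms of the form $\psi(a+N)$, where $\psi=\Gamma'/\Gamma$ is the digamma
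function and $N$ is a binomial count. We average these terms one at a time, so
the dependence between counts plays no part. Each has mean $\log(a+\E_0N)$, up
to an error of order $1/(a+\E_0N)$. The errors add up to at most $cR_n$.

What remains is the loss $k_\eps$ at the deterministic point
\[
\frac{a_l+np_{\eps0}}{2a_l+np_\eps}.
\]
This point is a weighted average of the even split, whose loss is $D_\eps$, and
the true split, whose loss is $0$. Convexity therefore gives the first term
of~\eqref{eq:risk}.

Dominated convergence in~\eqref{eq:risk} yields $\E_0K_n\to0$. In the H\"older
case the first term is at most a multiple of the second, which yields the rate.
Almost sure convergence follows because $K_n$ is a supermartingale. That
property and the formula for the increments are due to \citet{css}, and we
rederive them in one display.

The tools in our estimate of $\psi(a+N)$ are familiar. Computing negative
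moments by integrating a generating function goes back to \citet{chao}. The
resulting binomial bound is standard for add-one estimators; see
\citet[Section~6.4]{walker} for an application to random histograms. The digamma
function of a count serves as a substitute for the logarithm of its mean in the
entropy estimators of \citet{grassberger}.

\section{Conclusion}

Kullback--Leibler consistency of P\'olya Trees rests on the chain rule, one
binomial estimate, convexity, and a supermartingale. The condition
$\sum_l1/a_l<\infty$, which provides the prior with densities, is already enough
for consistency in any dimension. For these priors the condition on $f_0$ cannot
be weakened: if Assumption~\ref{ass:supp} fails, then $K(f_0,\theta)=\infty$
almost surely under the prior, and hence under the posterior.

\appendix

\section{Proofs of Lemmas~\ref{lem:chain} and~\ref{lem:entropy}}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
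Let $f^{(j)}$ and $g^{(j)}$ be the averages of $f_0$ and $g$ over the cells of
level $j$. Writing each cell probability as a product of splitting proportions
gives
\[
K(f^{(j)},g^{(j)})=\sum_{|\eps|=j}p_\eps\log\frac{p_\eps}{G(B_\eps)}
=\sum_{|\eps|<j}k_\eps\big(G(B_{\eps0})/G(B_\eps)\big).
\]
By Jensen's inequality on each cell, this is at most $K(f_0,g)$. Conversely, the
cells generate the Borel sets, so $(f^{(j)},g^{(j)})\to(f_0,g)$ almost
everywhere by martingale convergence. Now $K(f,g)=\int\varphi(f,g)\,d\lambda$,
where $\varphi(u,v)=u\log(u/v)-u+v$ is nonnegative and lower semicontinuous on
$[0,\infty)^2$ (with $\varphi(0,v)=v$, and $\varphi(u,0)=\infty$ for $u>0$).
Fatou's lemma gives $K(f_0,g)\le\liminf_jK(f^{(j)},g^{(j)})$. The particular
cases are $g=\theta$ and $g=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Under $\Pi_0$, the series $\sum_\eps k_\eps(Y_{\eps0})$ has independent, finite,
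nonnegative terms. It converges with positive probability by
Lemma~\ref{lem:chain} and Assumption~\ref{ass:supp}, hence almost surely by
Kolmogorov's zero--one law. So does $\sum_\eps k_\eps(1-Y_{\eps0})$, which has
the same law. By convexity,
$2D_\eps\le k_\eps(Y_{\eps0})+k_\eps(1-Y_{\eps0})$, and the claim follows by
summing.
\end{proof}

\section{Proof of Theorem~\ref{thm:risk}}

The function $\log\Gamma$ is convex and $\log\Gamma(u+1)-\log\Gamma(u)=\log u$.
Therefore, for $u>0$,
\begin{equation}\label{eq:psi}
\psi(u)\le\log u\le\psi(u+1)=\psi(u)+1/u.
\end{equation}

\begin{lemma}\label{lem:digamma}
Let $U=a+N$, where $a>0$ and $N\sim\mathrm{Bin}(n,q)$, and let $\mu=a+nq$. Then
\[
\log\mu-\frac{2+1/a}{\mu}\le\E\,\psi(U)\le\log\mu.
\]
\end{lemma}

\begin{proof}
The upper bound follows from~\eqref{eq:psi} and Jensen's inequality. For the
lower bound,
\[
\E\frac1{U+1}=\int_0^1\E(1-t)^U\,dt=\int_0^1(1-t)^a(1-qt)^n\,dt
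\le\int_0^\infty e^{-\mu t}\,dt=\frac1\mu,
\]
so $\E\log(U+1)\ge\log\mu$, again by Jensen's inequality. By~\eqref{eq:psi} and
$U\ge a$,
\[
\psi(U)=\psi(U+2)-\frac1{U+1}-\frac1U\ge\log(U+1)-\frac{2+1/a}{U+1}.
\]
Take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
By Lemma~\ref{lem:chain} and monotone convergence, $K_n=\sum_\eps Z_{n,\eps}$,
where $Z_{n,\eps}=\E[k_\eps(Y_{\eps0})\mid\Xn]\ge0$. Nodes with $p_\eps=0$
contribute nothing. Fix any other node, let $l=|\eps|+1$, and abbreviate
\[
q=p_\eps,\qquad q_i=p_{\eps i},\qquad U_i=a_l+N_{\eps i},\qquad
\mu_i=a_l+nq_i\qquad(i=0,1).
\]
The logarithm of a $\mathrm{Beta}(u,v)$ variable has mean $\psi(u)-\psi(u+v)$.
Hence, by~\eqref{eq:conj},
\begin{equation}\label{eq:Z}
Z_{n,\eps}=\sum_{i=0,1}q_i\Big(\log\frac{q_i}{q}+\psi(U_0+U_1)-\psi(U_i)\Big).
\end{equation}
Apply the upper bound of Lemma~\ref{lem:digamma} to $U_0+U_1=2a_l+N_\eps$, and
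the lower bound to each $U_i$. This gives
\[
\E_0Z_{n,\eps}\le k_\eps\Big(\frac{\mu_0}{\mu_0+\mu_1}\Big)
+c\Big(\frac{q_0}{\mu_0}+\frac{q_1}{\mu_1}\Big).
\]
With $w=2a_l/(2a_l+nq)$, convexity and $k_\eps(q_0/q)=0$ give
\[
k_\eps\Big(\frac{\mu_0}{\mu_0+\mu_1}\Big)
=k_\eps\Big(w\cdot\frac12+(1-w)\frac{q_0}{q}\Big)\le wD_\eps.
\]
Finally, each ratio $q_i/\mu_i$ is at most $q_i/a_l$ and at most $1/n$. The
$2^l$ ratios belonging to a given $l$ therefore add up to at most
$\min\{1/a_l,2^l/n\}$. Summing over $l$ proves~\eqref{eq:risk}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Convergence in $L_1$.} Every term of the two series in~\eqref{eq:risk}
tends to $0$ as $n\to\infty$; recall that $D_\eps=0$ when $p_\eps=0$. The terms
are dominated by $D_\eps$ and by $1/a_l$, which are summable by
Lemma~\ref{lem:entropy} and Assumption~\ref{ass:prior}. Hence $\E_0K_n$ is
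finite and tends to $0$.

\medskip
\emph{Almost sure convergence.} In~\eqref{eq:Z}, a new observation raises $U_i$
by one with probability $q_i$, and raises $U_0+U_1$ by one with probability
$q_0+q_1$. By~\eqref{eq:psi} and the Cauchy--Schwarz inequality,
\[
\E_0[Z_{n+1,\eps}\mid\Xn]-Z_{n,\eps}
=\frac{(q_0+q_1)^2}{U_0+U_1}-\frac{q_0^2}{U_0}-\frac{q_1^2}{U_1}\le0.
\]
So $K_n=\sum_\eps Z_{n,\eps}$ is a nonnegative supermartingale. It converges
almost surely, and the limit is $0$ because $\E_0K_n\to0$.

\medskip
\emph{Rate.} Suppose that Assumption~\ref{ass:holder} holds and
$a_l=2^{2\alpha l}$. Then Assumption~\ref{ass:prior} holds and $c\le3$. Put
$A=L^2/(4m^2)$. If $|\eps|=l-1$, the halves of $B_\eps$ are adjacent intervals
of length $2^{-l}$, so $|p_{\eps0}-p_{\eps1}|\le L2^{-(1+\alpha)l}$ and
$p_\eps\ge2m2^{-l}$. Using $\log x\le x-1$,
\[
D_\eps\le\sum_{i=0,1}p_{\eps i}\Big(\frac{2p_{\eps i}}{p_\eps}-1\Big)
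=p_\eps\Big(\frac{p_{\eps0}-p_{\eps1}}{p_\eps}\Big)^2\le\frac{A\,p_\eps}{a_l}.
\]
The $l$th inner sum in~\eqref{eq:risk} is thus at most
\[
A\sum_{|\eps|=l-1}\frac{2p_\eps}{2a_l+np_\eps}
\le A\min\Big\{\frac1{a_l},\frac{2^l}{n}\Big\},
\]
and therefore $\E_0K_n\le(A+3)R_n$. With $s=(\log_2n)/(1+2\alpha)$,
\[
R_n\le\sum_{1\le l\le s}\frac{2^l}{n}+\sum_{l>s}4^{-\alpha l}
\le\Big(2+\frac1{1-4^{-\alpha}}\Big)n^{-\frac{2\alpha}{1+2\alpha}}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barron et~al.(1999)]{bsw}
Barron, A., Schervish, M.~J. and Wasserman, L. (1999).
The consistency of posterior distributions in nonparametric problems.
\emph{Ann. Statist.} \textbf{27}, 536--561.

\bibitem[Castillo(2017)]{castillo}
Castillo, I. (2017).
P\'olya tree posterior distributions on densities.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{53}, 2074--2102.

\bibitem[Chao and Strawderman(1972)]{chao}
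Chao, M.~T. and Strawderman, W.~E. (1972).
Negative moments of positive random variables.
\emph{J. Amer. Statist. Assoc.} \textbf{67}, 429--431.

\bibitem[Corr\^ea et~al.(2025)]{css}
Corr\^ea, F., Stern, R.~B. and Stern, J.~M. (2025).
Kullback-Leibler consistency of $p$-dimensional P\'olya Tree posteriors and
differential entropy estimation.
arXiv preprint, first posted April 2025.

\bibitem[Ferguson(1974)]{ferguson}
Ferguson, T.~S. (1974).
Prior distributions on spaces of probability measures.
\emph{Ann. Statist.} \textbf{2}, 615--629.

\bibitem[Grassberger(2003)]{grassberger}
Grassberger, P. (2003).
Entropy estimates from insufficient samplings.
arXiv:physics/0307138.

\bibitem[Kraft(1964)]{kraft}
Kraft, C.~H. (1964).
A class of distribution function processes which have derivatives.
\emph{J. Appl. Probab.} \textbf{1}, 385--388.

\bibitem[Lavine(1992)]{lavine92}
Lavine, M. (1992).
Some aspects of Polya tree distributions for statistical modelling.
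\emph{Ann. Statist.} \textbf{20}, 1222--1235.

\bibitem[Lavine(1994)]{lavine94}
Lavine, M. (1994).
More aspects of Polya tree distributions for statistical modelling.
\emph{Ann. Statist.} \textbf{22}, 1161--1176.

\bibitem[Schwartz(1965)]{schwartz}
Schwartz, L. (1965).
On Bayes procedures.
\emph{Z. Wahrsch. Verw. Gebiete} \textbf{4}, 10--26.

\bibitem[van Erven and Harremo\"es(2014)]{vaneh}
van Erven, T. and Harremo\"es, P. (2014).
R\'enyi divergence and Kullback--Leibler divergence.
\emph{IEEE Trans. Inform. Theory} \textbf{60}, 3797--3820.

\bibitem[Walker(2004)]{walker}
Walker, S. (2004).
New approaches to Bayesian consistency.
\emph{Ann. Statist.} \textbf{32}, 2028--2043.

\bibitem[Watson et~al.(2017)]{watson}
Watson, J., Nieto-Barajas, L. and Holmes, C. (2017).
Characterizing variation of nonparametric random probability measures using the
Kullback--Leibler divergence.
\emph{Statistics} \textbf{51}, 558--571. arXiv:1411.6578.

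\end{thebibliography}

\end{document}
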